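# Drift estimation for Ornstein–Uhlenbeck processes driven by Gaussian noise with no fractional part: a Müntz threshold and exact rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems for the drift $\theta$ of a non-ergodic Gaussian Ornstein–Uhlenbeck process are available when the mixed derivative of the noise covariance is that of fractional Brownian motion plus a remainder. They give the rate $e^{\theta T}$, and they break down when only the remainder is present, as for the Lei–Nualart process. We solve the estimation problem for a class of such noises, for every real $\theta$ and for arbitrary observation times $t_1<\dots<t_n$ with bounded gaps. A consistent estimator exists if and only if $S_n=t_1+\dots+t_n\to\infty$, so the observation window may stay bounded or even shrink. For $\theta>0$ we find the exact optimal rate, whose logarithm is equivalent to $\sqrt{8\theta S_n}$ under high-frequency sampling. The maximum likelihood estimator is efficient and has a Cauchy limit, and an explicit estimator reaches the same rate without knowledge of the noise. For $\theta<0$ the optimal rate is of order $\sqrt{S_n}$ and the limit is a normalized Lévy area. For $\theta=0$ the rate is $S_n$, with a limit of Bessel type. The proofs rest on Szegő-type asymptotics and local scaling limits for weighted spaces of exponential sums.

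**Keywords:** Ornstein–Uhlenbeck process; Lei–Nualart process; maximum likelihood estimation; Müntz condition; local asymptotic mixed normality.

## 1. Introduction

We ask how accurately the drift $\theta$ of the Ornstein–Uhlenbeck (O-U) process
$$
dX_t=\theta X_t\,dt+dG_t,\qquad X_0=0, \tag{1.1}
$$
can be recovered from finitely many values of $X$. Here $G$ is a centered Gaussian process with covariance $R(s,t)$. The non-ergodic case $\theta>0$ is our main concern, but all real $\theta$ are treated.

For $\theta<0$ and fractional Brownian motion (fBm), the maximum likelihood estimator (MLE) and the least squares estimator (LSE) were studied in [1] and [2]. General Gaussian noises close to fBm were treated in [3]. The typical conclusion is asymptotic normality at rate $\sqrt T$, where $T$ is the length of the record.

For $\theta>0$, the LSE has a Cauchy limit at rate $e^{\theta T}$. This was proved for fBm in [4] and under general conditions on $G$ in [5]; see [6] for the MLE. For observations at the times $i\Delta_n$, with $\Delta_n\to0$ and $T_n=n\Delta_n\to\infty$, two discretized LSEs are $\sqrt{T_n}$-consistent under further mesh conditions [7]. Lu [8] checked the conditions of [5, 7] under a single hypothesis: $\partial_s\partial_tR$ is the corresponding derivative for fBm plus a remainder bounded by $C(st)^{H-1}$.

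Lu also pointed out where this theory stops [8, Example 1.12 and Remark 1.14]. For the process of Lei and Nualart [9] only the remainder is present. The limiting variance in [5] is then zero, and only the bound of [7] survives. We show that such noises obey different laws: what governs the information about $\theta$ is the sum of the observation times. We work with the following class.

**Hypothesis 1.1.** The covariance of $G$ is
$$
R(s,t)=\int_0^\infty \frac{(1-e^{-rs})(1-e^{-rt})}{r^2}\,w(r)\,dr ,
$$
where $w$ is positive and continuous on $(0,\infty)$, and there are $a\in(0,1)$ and $C_w$ such that
$$
w(v)\le C_w\,w(r)\max(v/r,r/v)^a,\qquad r,v>0. \tag{1.2}
$$

Thus $\partial_s\partial_tR=\int_0^\infty e^{-r(s+t)}w(r)dr$. If $w(r)\asymp r^{1-2H}$, this is of order $(s+t)^{2H-2}\le(st)^{H-1}$, a pure remainder in the sense of [8].

We observe $X$ at deterministic times $0=t_0<t_1<\dots<t_n=T_n$, which may depend on $n$. The only standing assumption on them is that $\Delta_n=\max_i(t_i-t_{i-1})$ is bounded by a constant $\bar\Delta$. Put
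$$
S_n=\sum_{i=1}^nt_i,\qquad \tau_n(\omega)=\sum_{i=1}^n\frac{2t_i}{\omega^2+t_i^2},\qquad c_i=2t_i\prod_{1\le j\le n,\ j\ne i}\frac{t_i+t_j}{t_i-t_j}.
$$
Note that $T_n^2\le2\Delta_nS_n$. When $S_n\to\infty$, the condition $T_n^2=o(S_n)$ therefore holds if $\Delta_n\to0$, and also if $T_n$ is bounded.

Let $P^n_\vartheta$ be the law of $(X_{t_1},\dots,X_{t_n})$ under the drift $\vartheta$, and $p_\vartheta$ its density. Let $\Theta$ be a compact interval with $\theta$ in its interior. The MLE $\hat\theta_n$ is any measurable maximizer of $p_\vartheta$ over $\Theta$. We say that the model *has limit $(\Xi,\mathcal I)$ at rate $\rho_n$* if, under $P_\theta^n$,
$$
Z_n(u):=\frac{p_{\theta+u/\rho_n}}{p_\theta}\xrightarrow{law}\exp\Big(u\,\Xi-\frac{u^2}2\mathcal I\Big)\ \text{ in }C(\mathbb R),\quad\text{jointly with}\quad \rho_n(\hat\theta_n-\theta)\xrightarrow{law}\frac{\Xi}{\mathcal I}. \tag{1.3}
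$$

For $\vartheta>0$ consider the strictly convex function
$$
\psi_n(z)=\vartheta z+\sum_{i=1}^n\log\frac{z+t_i}{z-t_i},\qquad z>T_n .
$$
Let $z_n(\vartheta)$ be its minimizer, $\Psi_n(\vartheta)$ its minimum, and $\beta_n(\vartheta)=z_n\psi_n''(z_n)$. The argument is omitted when $\vartheta=\theta$. With $w_\vartheta(r)=w(r)/(r+\vartheta)^2$, put
$$
\sigma_\vartheta^2=\int_0^\infty w_\vartheta\,dr,\qquad \mathfrak g_n=\exp\Big(\frac1\pi\int_{\mathbb R}\log w_\theta\big(\tau_n(z_n\xi)\big)\frac{d\xi}{1+\xi^2}\Big).
$$

If $\Theta\subset(0,\infty)$, we also use an estimator that does not involve $w$. Let $\bar z_n=2z_n(\min\Theta)$ and $\tilde c_i=c_it_i^4/(t_i+\bar z_n)^7$, and take
$$
\check\theta_n\in\operatorname*{arg\,min}_{\vartheta\in\Theta}\left|\frac{\sum_i\tilde c_it_ie^{\vartheta t_i}}{\sum_i\tilde c_ie^{\vartheta t_i}}-\frac{\sum_i\tilde c_it_iX_{t_i}}{\sum_i\tilde c_iX_{t_i}}\right| . \tag{1.4}
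$$

**Theorem 1.2.** *Assume Hypothesis 1.1. A consistent estimator of the drift exists if and only if $S_n\to\infty$. More precisely:*

1. *If $S_n$ is bounded, then $(P_\theta^n)$ and $(P_\vartheta^n)$ are mutually contiguous for all real $\theta,\vartheta$.*
2. *If $S_n\to\infty$, then $\hat\theta_n\to\theta$ in probability, whatever the sign of $\theta$.*

**Theorem 1.3.** *Assume Hypothesis 1.1, $S_n\to\infty$ and $\theta>0$. Let $N_1,N_2$ be independent standard normal variables. The model has limit $(N_1N_2,N_1^2)$ at rate*
$$
\rho_n=\frac{\sigma_\theta\,e^{\Psi_n}}{\sqrt{16\pi\beta_n^3\,\mathfrak g_n}} . \tag{1.5}
$$
*In particular $\rho_n(\hat\theta_n-\theta)$ converges to the standard Cauchy law $\mathcal C(1)$. We have $\rho_n\asymp e^{\Psi_n}$, $\Psi_n\asymp\sqrt{S_n}$, and $\Psi_n\ge(1+c)\theta T_n$ for some $c>0$. If $T_n^2=o(S_n)$, then*
$$
\Psi_n\sim\sqrt{8\theta S_n}.
$$
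*Finally, if $\Theta\subset(0,\infty)$, the sequence $\rho_n(\check\theta_n-\theta)$ is tight.*

**Theorem 1.4.** *Assume Hypothesis 1.1 and $S_n\to\infty$.*

*(1) Let $\theta<0$. For large $n$ the equation $\tau_n(y)=|\theta|$ has a unique positive root $y_n$. It satisfies $y_n\asymp\sqrt{S_n}$, and $y_n\sim\sqrt{2S_n/|\theta|}$ if $T_n^2=o(S_n)$. At rate $y_n$ the model has limit*
$$
\Xi=\int_0^1(W^2_s\,dW_s^1-W_s^1\,dW_s^2),\qquad\mathcal I=\int_0^1\big((W_s^1)^2+(W_s^2)^2\big)ds,
$$
*where $W^1,W^2$ are independent Brownian motions.*

*(2) Let $\theta=0$. Then $S_n\hat\theta_n$ is tight. If $w$ is regularly varying at $0$ with index $\alpha$, then at rate $8S_n$ the model has limit $\big(\int_0^1Y_s\,dW_s,\int_0^1Y_s^2ds\big)$, where $W$ is a Brownian motion and*
$$
Y_s=\int_0^sV(s,q)\,dW_q,\qquad V(s,q)=\sqrt{sq}\;\frac{(s/q)^\alpha-(q/s)^\alpha}{2\alpha}.
$$
*For $\alpha=0$ the kernel is $\sqrt{sq}\log(s/q)$.*

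We now illustrate the hypothesis and the results.

**Example 1.5.** The Lei–Nualart process $\int_0^\infty(1-e^{-rt})r^{-(1+K)/2}dW_r$, $K\in(0,2)$, has $w(r)=r^{1-K}$. For $t_i=i\Delta_n$, consistent estimation is possible exactly when $n^2\Delta_n\to\infty$. If also $\Delta_n\to0$ and $\theta>0$, then
$$
\Big(e^{\theta\Delta_n/2}+\sqrt{e^{\theta\Delta_n}-1}\Big)^{2n}(\hat\theta_n-\theta)\xrightarrow{law}\theta\sqrt{\frac{8\sin\pi K}{1-K}}\;\mathcal C(1), \tag{1.6}
$$
the fraction being $8\pi$ when $K=1$. The logarithm of this rate is equivalent to $2T_n\sqrt{\theta/\Delta_n}$, which exceeds every multiple of $T_n$.

**Example 1.6.** Let $\dot G_t$ be the temperature at the origin for the heat equation on $\mathbb R^d$, $d\le3$, started from white noise. Then $w$ is a multiple of $r^{d/2-1}$ and Hypothesis 1.1 holds. The hypothesis is also stable under sums of independent noises.

**Example 1.7.** For $t_i=i/n$ and $\theta>0$, the error is $\exp(-(2+o(1))\sqrt{\theta n})$, although only the window $[0,1]$ is observed. The times $\{1/n,\dots,1/2,1\}$ allow consistent estimation. The times $\{1/n^2,\dots,1/4,1\}$ do not.

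**Example 1.8.** Fractional, sub-fractional and bi-fractional Brownian motion do not satisfy Hypothesis 1.1, which forces $R$ to be smooth on $(0,\infty)^2$.

**Remark 1.9 (optimality).** For $\theta\neq0$, the conditional law of $\Xi$ given $\mathcal I$ is $N(0,\mathcal I)$. For the Lévy area this follows from the skew-product decomposition of planar Brownian motion. The model is therefore locally asymptotically mixed normal. Let $l$ be a bounded, continuous, even loss that is nondecreasing on $[0,\infty)$. The local minimax theorem [10, Chapter 6] gives, for any estimators $\theta_n^*$,
$$
\lim_{M\to\infty}\liminf_{n}\sup_{\rho_n|\vartheta-\theta|\le M}E_\vartheta\, l\big(\rho_n(\theta_n^*-\vartheta)\big)\ge E\,l(\Xi/\mathcal I).
$$
By (1.3) and Le Cam's third lemma, the MLE attains this bound. At $\theta=0$, drifts at distance $O(1/S_n)$ give contiguous laws, by the proof of Theorem 1.2(1). So the rate $S_n$ cannot be improved either. All results concern exact observations; we claim nothing about rounded data.

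**Remark 1.10 (related work).** Consistent estimation on a fixed domain is known for the parameters of the squared exponential kernel, with normal limits [11, 12]. The sum $S_n$ is familiar from Müntz's theorem and from Newman's inequality [13]. The orthonormal system in Lemma 3.1 is the Müntz–Legendre system [14], whose asymptotics for regularly growing exponents are studied in [15]. For ordinary polynomials, the analogue of Lemma 3.7 belongs to Szegő's theory [16]. The compactness argument for Theorem 1.4 is modelled on Lubinsky's approach to universality [17]. The limit experiment for $\theta<0$ is that of the complex O-U process of [18], without damping. As far as we know, the three theorems are new, as are the weighted estimates for irregular exponents on which they rest.

## 2. Preliminary

We usually drop the index $n$. Let $\mathfrak H$ be the real space $L^2((0,\infty),w\,dr)$, with norm $\|\cdot\|$. The norm of $L^2((0,\infty),dr)$ is $\|\cdot\|_2$. We may take $G_t=\mathbb W\big((1-e^{-tr})/r\big)$, where $\mathbb W$ is an isonormal process on $\mathfrak H$.

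**Notation 1.** Let $\mathcal M$ be the real span of $e^{-t_1r},\dots,e^{-t_nr}$, and $\mathcal M_1=\mathcal M+\mathbb R$. For $F=\sum_{i=0}^na_ie^{-t_ir}\in\mathcal M_1$, put $X(F)=\sum a_iX_{t_i}$. For a smooth function $F$, put
$$
D_\vartheta F(r)=\frac{F(-\vartheta)-F(r)}{r+\vartheta},\qquad Q_\vartheta(F)=\|D_\vartheta F\|^2 .
$$
Let $\mathcal E_\vartheta=D_\vartheta\mathcal M=\{F/(r+\vartheta):F\in\mathcal M_1,\ F(-\vartheta)=0\}$. The Hilbert–Schmidt norm of $D_\vartheta:\mathcal E_\theta\to\mathfrak H$ is denoted by $d(\theta,\vartheta)$, so that
$$
d(\theta,\vartheta)^2=\int_0^\infty\sup_{f\in\mathcal E_\theta,\ \|f\|\le1}|D_\vartheta f(r)|^2\,w(r)\,dr .
$$

If $\vartheta>0$ and $F(-\vartheta)=0$, then $Q_\vartheta(F)=\int F^2w_\vartheta$. For every $\vartheta\in\Theta$, the mean value theorem and (1.2) give
$$
Q_\vartheta(F)\le C\sup_{r\ge\min(0,-\vartheta)}\big(F(r)^2+F'(r)^2\big). \tag{2.1}
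$$
If $|\phi(x)|\le C(1+|x|)^{-1}$ and $|\phi'(x)|\le C(1+|x|)^{-2}$ on an interval containing $x$ and $-u$, then
$$
|D_u\phi(x)|\le C(1+|u|)^{-1}(1+|x|)^{-1}. \tag{2.2}
$$
To see this, use the bound on $\phi'$ when $2|x+u|\le1+\max(|x|,|u|)$, and the bound on $\phi$ otherwise.

**Proposition 2.1.** *Under $P_\vartheta$, $X(F)$ is centered normal with variance*
$$
Q_\vartheta(F)=\|f+(\vartheta-\theta)D_\vartheta f\|^2,\qquad f=D_\theta F. \tag{2.3}
$$
*The Fisher information satisfies $I(\vartheta)\le2d(\vartheta,\vartheta)^2$.*

*Proof.* The solution of (1.1) with drift $\vartheta$ is $\mathbb W\big((e^{\vartheta t}-e^{-rt})/(r+\vartheta)\big)$, so $X(F)=\mathbb W(D_\vartheta F)$. Since $D_\vartheta$ is injective on $\mathcal M$, the law is nondegenerate. Substituting $F=F(-\theta)-(r+\theta)f$ gives (2.3). Hence the derivative at $\vartheta=\theta$ of the covariance operator on $\mathcal E_\theta$ has Hilbert–Schmidt norm at most $2d(\theta,\theta)$. The Fisher information is half the square of that norm. ∎

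The observation is thus a Gaussian linear functional on $\mathcal E_\theta$, which is standard under $P_\theta$. We use the following form of the Feldman–Hájek formula; see [19, §6.4].

**Lemma 2.2.** *Let $\Gamma$ be a symmetric Hilbert–Schmidt operator with eigenpairs $(\lambda_k,e_k)$, such that $1+\Gamma$ is positive and invertible. The log-likelihood ratio of covariance $1+\Gamma$ against an isonormal process $\mathbb W$ is*
$$
\mathcal L(\Gamma)=\frac12\sum_k\Big(\frac{\lambda_k}{1+\lambda_k}\mathbb W(e_k)^2-\log(1+\lambda_k)\Big).
$$
*The map $\mathcal L$ is continuous from the Hilbert–Schmidt norm to $L^2(P)$. It is bounded on sets where $\|\Gamma\|_{HS}$ and $\|(1+\Gamma)^{-1}\|$ are bounded.*

The last two assertions hold because $2\mathcal L(\Gamma)$ is the double Wiener integral of $\Gamma(1+\Gamma)^{-1}$ plus the trace of $\Gamma(1+\Gamma)^{-1}-\log(1+\Gamma)$.

The next lemma is a variant of the method of Ibragimov and Has'minskii [20] that tolerates Cauchy tails.

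**Lemma 2.3.** *Let $\rho_n\to\infty$ and write $\vartheta=\theta+u/\rho_n$. Consider the following conditions.*

* *(a) The finite-dimensional laws of $\log Z_n(u)$ converge to those of $u\Xi-u^2\mathcal I/2$, where $\mathcal I>0$ a.s.*
* *(b) $I(\vartheta)/\rho_n^2$ is bounded for $u$ in bounded sets.*
* *(c) There are events $\Omega_n$, with $\liminf P_\theta(\Omega_n)$ arbitrarily close to $1$, and constants $C,M_0$ depending on the choice of the events, such that for large $n$*
$$
\big(1+I(\vartheta)/\rho_n^2\big)P_\vartheta(\Omega_n)\le Cu^{-4},\qquad\vartheta\in\Theta,\ |u|\ge M_0 .
$$

*Condition (c) implies that $\rho_n(\hat\theta_n-\theta)$ is tight. Conditions (a)–(c) imply (1.3).*

*Proof.* Let $\vartheta_M=\theta+M/\rho_n$ with $M\ge M_0$. On $\{\hat\theta_n\ge\vartheta_M\}$ we have
$$
p_\theta\le p_{\hat\theta_n}\le p_{\vartheta_M}+\int_{\vartheta_M}^{\max\Theta}|\partial_\vartheta p_\vartheta|\,d\vartheta .
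$$
Integrating over $\Omega_n$ and using the Cauchy–Schwarz inequality,
$$
P_\theta(\Omega_n,\ \hat\theta_n\ge\vartheta_M)\le P_{\vartheta_M}(\Omega_n)+\int_{\vartheta_M}^{\max\Theta}\sqrt{I(\vartheta)P_\vartheta(\Omega_n)}\,d\vartheta\le\frac CM .
$$
The other side is symmetric, so tightness follows. Next, $Z_n(0)=1$ and $E_\theta|\partial_uZ_n^{1/2}|^2=I(\vartheta)/(4\rho_n^2)$. So (b) makes $Z_n$ tight in $C(\mathbb R)$. The argmax theorem now gives (1.3). ∎

For $\theta=0$ we need the Paley–Wiener theorem for the Hankel transform; see [21], and [22, §50] for the full range of orders.

**Theorem 2.4.** *Let $\alpha>-1$. Let $\mathcal P_\alpha$ be the space of real entire functions $f\in L^2((0,\infty),x^\alpha dx)$ for which $\lambda\mapsto f(\lambda^2)$ has exponential type at most $1$. Put $j_x(s)=\sqrt{s/2}\,x^{-\alpha/2}J_\alpha(s\sqrt x)$. Then $g\mapsto\int_0^1g(s)j_x(s)ds$ is a unitary map of $L^2(0,1)$ onto $\mathcal P_\alpha$.*

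We write $H^2$ for the Hardy space of the right half-plane, with squared norm $\frac1{2\pi}\int|g(i\xi)|^2d\xi$. The positive constants $c,C$ may change between occurrences. They never depend on $n$ or on the observation times, except through $\bar\Delta$.

## 3. Proof of Theorems 1.2, 1.3 and 1.4

We first fix some functions. Let $\bar S=\max(S,1)$ and
$$
B(\zeta)=\prod_{i=1}^n\frac{\zeta-t_i}{\zeta+t_i}=1-\sum_{i=1}^n\frac{c_i}{\zeta+t_i},\qquad L(r)=\sum_{i=1}^nc_ie^{-t_ir},\qquad\ell(\vartheta)=L(-\vartheta).
$$
Then $1/B(\zeta)=1+\sum c_i/(\zeta-t_i)$, $|B(i\omega)|=1$ and $\partial_\omega\log B(i\omega)=-i\tau(\omega)$. For $F=\sum_{i=0}^na_ie^{-t_ir}$, put $F^*(\zeta)=\sum_{i=0}^na_i/(\zeta-t_i)$. For $z>T$,
$$
F(r)=\frac1{2\pi i}\oint_{|\zeta|=z}e^{-r\zeta}F^*(\zeta)\,d\zeta . \tag{3.1}
$$

Lemmas 3.1–3.4 bound exponential sums in terms of $S$, with no dependence on the number of terms, and give Theorem 1.2(1). Lemmas 3.5–3.7 lead to Theorem 1.3, and Lemma 3.8 to Theorem 1.4. Theorem 1.2(2) is contained in these two theorems.

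### 3.1. The threshold

**Lemma 3.1.** *Let $F\in\mathcal M$, $|\zeta|=z>T$ and $r\in\mathbb C$. Then*
$$
|F^*(\zeta)|\le\frac{\sqrt{2S}\,\|F\|_2}{(z-T)B(z)},\qquad|F(r)|\le\frac{z\sqrt{2S}}{z-T}\,\frac{e^{z|r|}}{B(z)}\|F\|_2 . \tag{3.2}
$$
*For fixed $j$ and $r$ in a bounded subset of $\mathbb C$,*
$$
|F^{(j)}(r)|\le C\bar S^{j+1/2}e^{C\sqrt{\bar S|r|}}\|F\|_2 . \tag{3.3}
$$
*Moreover $\|L\|_2^2=2S$ and $\sup_{r\ge0}|L^{(j)}(r)|\le C\bar S^{j+1}$.*

*Proof.* The functions
$$
e_k(\zeta)=\frac{\sqrt{2t_k}}{\zeta+t_k}\prod_{1\le j<k}\frac{\zeta-t_j}{\zeta+t_j}
$$
are the Laplace transforms of an orthonormal basis of $\mathcal M\subset L^2(dr)$. On $|\zeta|=z$ they satisfy $|e_k|\le\sqrt{2t_k}/((z-T)B(z))$. The Laplace transform of $F$ is $-F^*(-\zeta)$, so the Cauchy–Schwarz inequality and (3.1) give (3.2).

For $z\ge2T$ we have $1/B(z)\le e^{4S/z}$. Take $z=2T+\sqrt{\bar S/|r|}$ and use $T^2\le2\bar\Delta S$. This gives (3.3) for $j=0$. Cauchy's estimate on discs of radius $1/\bar S$ gives the other cases.

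By telescoping, $1-B=\sum_k\sqrt{2t_k}\,e_k$, so $\|L\|_2^2=2S$. The last claim is (3.3) at $0$, applied to the translates of $L$. ∎

The next lemma says that a wave packet at position $r_0$ and frequency $\omega$ almost belongs to $\mathcal M$ if $r_0<\tau(\omega)$, and is almost orthogonal to $\mathcal M$ if $r_0>\tau(\omega)$. It does not use the bound on the gaps.

**Lemma 3.2.** *Fix $A\ge1$, an integer $N\ge1$, and a real function $\phi$ with $\hat\phi\in C_c^\infty(\mathbb R\setminus\{0\})$. Let $y\ge1$, $S\le Ay^2$, $r_0\in[1/A,A]$ and $p(r)=\phi(y(r-r_0))$.*

1. *If $\tau(y\xi)\ge r_0+1/A$ on $\operatorname{supp}\hat\phi$, there is $F\in\mathcal M$ with $|(F-p)^{(j)}(r)|\le Cy^{-N}(1+r)^{-N}$ for $r\ge0$ and $j\le N$.*
2. *If $\tau(y\xi)\le r_0-1/A$ on $\operatorname{supp}\hat\phi$, there is a Schwartz function $h$, vanishing on $(-\infty,0]$, such that $\int_0^\infty hF\,dr=0$ for all $F\in\mathcal M_1$ and $|(h-p)^{(j)}(r)|\le Cy^{-N}(1+|r|)^{-N}$ for $r\in\mathbb R$ and $j\le N$.*

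*The constant depends only on $A,N,\phi$.*

*Proof.* Let $\mathcal B$ be the Fourier multiplier $B(i\omega)$, so that $\mathcal Bg=g-(L\mathbf 1_{(0,\infty)})*g$. If $g$ is supported in $(-\infty,0]$, the restriction of $\mathcal Bg$ to $(0,\infty)$ lies in $\mathcal M$. If $g$ is supported in $[0,\infty)$, so is $\mathcal Bg$, and its Laplace transform vanishes at $t_1,\dots,t_n$.

Cauchy's estimate on the disc of radius $|\omega|/2$ gives $|\tau^{(j)}(\omega)|\le C_jS|\omega|^{-2-j}$. Hence
$$
|\partial_\omega^jB(i\omega)|\le C_j(1+S)^j(1+|\omega|^{-2j}). \tag{3.4}
$$
Let $k=2N$ and
$$
g(r)=\frac1{2\pi}\int\frac{\hat\phi(\xi)}{(iy\xi)^k}\,\frac{e^{iy\xi(r-r_0)}}{B(iy\xi)}\,d\xi,\qquad\text{so that}\quad p=\mathcal Bg^{(k)} .
$$
The phase has derivative $y(r-r_0+\tau(y\xi))$, and all its higher derivatives are $O(y)$ on $\operatorname{supp}\hat\phi$. The first derivative has modulus at least $cy(1+|r|)$ for $r\ge-1/(2A)$ in case 1, and for $r\le1/(2A)$ in case 2. On that half-line, repeated integration by parts shows that $g$ and its derivatives decay faster than any power of $y(1+|r|)$.

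A smooth cutoff thus gives $g=g_1+g_2$, where $g_1$ is supported in $(-\infty,0]$ in case 1 and in $[0,\infty)$ in case 2. Every Schwartz seminorm of $g_2$ decays faster than any power of $y$. The Fourier transform of $p-\mathcal Bg_1^{(k)}$ is $(i\omega)^kB(i\omega)\hat g_2(\omega)$. By (3.4), the first $N$ derivatives of $\omega^kB(i\omega)$ are bounded by $Cy^{2N}(1+|\omega|)^k$. So $p-\mathcal Bg_1^{(k)}$ satisfies the required estimate.

Take $F$, respectively $h$, to be $\mathcal Bg_1^{(k)}$. Since $k\ge1$, also $\int h=0$. ∎

Put $m(x)=\min(x,1/x)^3$ and $[F]^2=\int_0^\infty F(v)^2m(\bar Sv)\,dv$.

**Lemma 3.3.** *Let $F\in\mathcal M_1$ and $j\le4$. For $r\ge1/\bar S$,*
$$
|F^{(j)}(r)|^2\le C\Big(\frac{\bar S}r\Big)^{j+1/2}\int_0^\infty\frac{F(v)^2\,m(v/r)}{1+\bar S(v-r)^2/r}\,dv . \tag{3.5}
$$
*For $r$ in a bounded subset of $\mathbb C$,*
$$
|F^{(j)}(r)|\le C\bar S^{j+1/2}e^{C\sqrt{\bar S|r|}}[F],\qquad\text{and}\qquad\|F^{(4)}\|_2\le C\bar S^4[F]. \tag{3.6}
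$$

*Proof.* Put $y=2\sqrt{r\bar S}\ge2$ and replace $F$ by $F(r\,\cdot)$, whose exponents have sum at most $y^2/4$. Then (3.5) becomes
$$
|F^{(j)}(1)|\le Cy^{j+1/2}\mathcal N,\qquad\mathcal N^2=\int_0^\infty\frac{F(v)^2m(v)}{1+y^2(v-1)^2}\,dv .
$$
Let $\chi\in C_c^\infty(1/2,2)$ equal $1$ near $1$. Let $\Phi$ be real and even, with $\hat\Phi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. Put $y_l=2^ly$ and $\Phi_l=y_l\Phi(y_l\,\cdot)$. Then
$$
F^{(j)}(1)=\lim_{l\to\infty}\big((\chi F)*\Phi_l^{(j)}\big)(1).
$$
The term $l=0$ is at most $Cy^{j+1/2}\mathcal N$, by the Cauchy–Schwarz inequality.

The difference of two consecutive terms is $y_l^{j+1}\int\chi Fp$, where $p(v)=\phi(y_l(v-1))$ for a fixed $\phi$ with spectrum in $1\le|\xi|\le4$. There $\tau(y_l\xi)\le1/2$. With $h$ from Lemma 3.2(2),
$$
\int\chi Fp=\int_0^\infty F(\chi p-h).
$$
The smooth function $\chi p-h$ vanishes on $(-\infty,0]$. It is $O(y_l^{-N}(1+|v|)^{-N})$ together with its first four derivatives, so it is bounded by $Cy_l^{-N}\min(v,1/v)^4$. The integral is therefore at most $Cy_l^{1-N}\mathcal N$. Taking $N$ large and summing over $l$ proves (3.5).

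For $r\ge1/\bar S$ we have $m(v/r)\le(\bar Sr)^3m(\bar Sv)$. So (3.5) gives $\int_{1/\bar S}^\infty|F^{(4)}|^2\le C\bar S^8[F]^2$. Applying (3.3) to $F^{(4)}(1/\bar S+\cdot)\in\mathcal M$ gives the pointwise bound in (3.6) for $j=4$, and hence the $L^2$ bound. For $j<4$, integrate from $1/\bar S$, use (3.5) at that point, and absorb the powers of $1+\bar S|r|$ in the exponential. ∎

**Lemma 3.4.** *For $\theta,\vartheta$ in a bounded set, $f\in\mathcal E_\theta$ with $\|f\|\le1$, and $r>0$,*
$$
|D_\vartheta f(r)|^2w(r)\le C\bar S^3e^{C\sqrt{\bar S(|\theta|+|\vartheta|)}}\min\big((\bar Sr)^{-a},(\bar Sr)^{a-2}\big). \tag{3.7}
$$
*Consequently*
$$
d(\theta,\vartheta)\le C\bar Se^{C\sqrt{\bar S(|\theta|+|\vartheta|)}} . \tag{3.8}
$$
*Also, for fixed $\eta>0$,*
$$
\int_{r>0,\ |r+\theta|\ge\eta}\ \sup_{f\in\mathcal E_\theta,\ \|f\|\le1}f(r)^2\,\frac{w(r)}{(1+r)^2}\,dr\le C\sqrt{\bar S}. \tag{3.9}
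$$

*Proof.* Let $F=(r+\theta)f\in\mathcal M_1$. By (1.2),
$$
\int_0^\infty F(v)^2m(v/r)\,dv\le C\,\frac{(r+|\theta|)^2}{w(r)}. \tag{3.10}
$$
With $r_*=\max(r,1/\bar S)$, Lemma 3.3 gives
$$
F(r)^2\le C\sqrt{\bar S/r_*}\,\frac{(r_*+|\theta|)^2}{w(r_*)} .
$$
Integration gives (3.9), because $w(r)/w(r_*)\le C(\bar Sr)^{-a}$ for $r\le1/\bar S$.

Put $b=|\theta|+|\vartheta|+1/\bar S$ and $E=e^{C\sqrt{\bar Sb}}$. Powers of $\bar Sb$ may be absorbed in $E$. The number $f(-\vartheta)$ is a first divided difference of $F$, and $-D_\vartheta f(r)$ is a second one. So (3.6) and (3.10) give
$$
f(-\vartheta)^2\le\frac{CE\bar S}{w(1/\bar S)},\qquad|D_\vartheta f(r)|^2\le\frac{CE\bar S^3}{w(1/\bar S)}\quad(r\le2b).
$$
For $r\ge2b$ we have $|D_\vartheta f(r)|\le2(|f(-\vartheta)|+|f(r)|)/r$ and $f(r)^2w(r)\le C\sqrt{\bar S/r}$. In both ranges (1.2) now gives (3.7), and (3.8) follows by integration. ∎

*Proof of Theorem 1.2(1).* By (3.8), the numbers $|\vartheta-\theta|\,d(\theta,\vartheta)$ and $|\vartheta-\theta|\,d(\vartheta,\theta)$ are bounded. Let $1+\Gamma_n$ be the covariance operator of $P_\vartheta^n$ on $\mathcal E_\theta$. By (2.3), the first bound controls $\|\Gamma_n\|_{HS}$. The second gives $Q_\theta\le CQ_\vartheta$, so it controls $\|(1+\Gamma_n)^{-1}\|$. By Lemma 2.2, the log-likelihood ratio is tight under $P_\theta^n$. By symmetry it is tight under $P^n_\vartheta$. This is mutual contiguity.

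The same two numbers are bounded when $\theta=0$ and $\vartheta=O(1/\bar S)$, which gives the contiguity claimed in Remark 1.9. ∎

### 3.2. The non-ergodic case

From now on $S\to\infty$. For $\vartheta>0$ write $z,\Psi,\beta,\ell$ for their values at $\vartheta$. Put $\Lambda=\vartheta z$ and
$$
\langle\gamma\rangle=\frac z{2\pi i}\oint_{|s|=1}\gamma(s)\frac{e^{\vartheta zs}}{B(zs)}\,ds,\qquad\bar s=\frac{\langle s\rangle}{\langle1\rangle}.
$$
By residues, $\ell^{(j)}(\vartheta)=z^j\langle s^j\rangle$.

**Lemma 3.5.** *For positive $\vartheta$ in a bounded set,*
$$
T\le(1-c)z,\qquad z\asymp\sqrt{S/\vartheta},\qquad\beta\asymp\vartheta,\qquad\Psi\asymp\Lambda\asymp\sqrt{\vartheta S}. \tag{3.11}
$$
*Suppose that $\gamma$, which may depend on $n$, is analytic and bounded by $C$ on $|s-1|\le1/2$. Suppose also that $|\gamma(s)/B(zs)|\le C\Lambda^C/B(z)$ on the unit circle, as holds when $\gamma$ is bounded there. Then, uniformly as $\vartheta S\to\infty$,*
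$$
\ell\sim e^\Psi\sqrt{\frac z{2\pi\beta}},\qquad\langle\gamma\rangle=\ell\,\big(\gamma(1)+o(1)\big),\qquad\langle(s-\bar s)\gamma\rangle=-\frac\ell{\beta z}\big(\gamma'(1)+o(1)\big). \tag{3.12}
$$

*Proof.* The minimizer solves $\vartheta=\sum2t_i/(z^2-t_i^2)$. The summand increases with $t_i$, so
$$
\vartheta\ge\frac1{\bar\Delta}\int_0^T\frac{2t\,dt}{z^2-t^2}=\frac1{\bar\Delta}\log\frac{z^2}{z^2-T^2}.
$$
This gives $T\le(1-c)z$. The rest of (3.11) follows from the equation for $z$ and from $\beta=\sum4t_iz^2/(z^2-t_i^2)^2$.

For $s=e^{i\varphi}$ we have $|1/B(zs)|\le1/B(z)$, hence
$$
|e^{\vartheta zs}/B(zs)|\le e^{\Psi-\Lambda(1-\cos\varphi)} .
$$
The function $\psi(zs)$ is analytic and $O(\Lambda)$ on a fixed neighbourhood of $s=1$. So near $\varphi=0$,
$$
\psi(ze^{i\varphi})=\Psi-\tfrac12\beta z\varphi^2+O(\Lambda|\varphi|^3).
$$
Substitute $\varphi=v/\sqrt{\beta z}$. Dominated convergence gives, with $N_1$ standard normal,
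$$
\langle(s-1)^j\rangle=e^\Psi\sqrt{\frac z{2\pi\beta}}\,(\beta z)^{-j/2}\big(E(iN_1)^j+o(1)\big).
$$
The corresponding integrals of absolute values are $O(\ell\Lambda^{-j/2})$. In particular $\bar s-1=o(\Lambda^{-1/2})$.

For general $\gamma$, the arc $|s-1|\ge1/4$ contributes $O(\ell e^{-c\Lambda})$. On the remaining arc, $\gamma(s)=\gamma(1)+\gamma'(1)(s-1)+O(|s-1|^2)$. Since $\langle s-\bar s\rangle=0$, we obtain (3.12). ∎

In the next two lemmas $\vartheta$ lies in a compact subset of $(0,\infty)$. Then $z\asymp\sqrt S$ and
$$
c(1+\xi^2)^{-1}\le\tau(z\xi)\le C\xi^{-2},\qquad|\partial_\xi\tau(z\xi)|\le C|\xi|^{-3}. \tag{3.13}
$$
Every subsequence therefore has a further subsequence along which $\tau(z\xi)$ converges, locally uniformly on $\xi\ne0$, to a function $\tau_*(\xi)$.

**Lemma 3.6.** *Let $\gamma$ be a rational function with $|\partial_\xi^j\gamma(i\xi)|\le C\min(|\xi|^{4-j},|\xi|^{-2-j})$ for $j\le2$. Put*
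$$
h_\gamma(r)=\frac1{2\pi}\int_{\mathbb R}e^{i\omega r}B(i\omega)\gamma(i\omega/z)\,d\omega .
$$
*Let $v$ be continuous on $(0,\infty)$, with $0\le v(r)\le C(r^{-a}+r^3)$. Then $\int_0^\infty|h_\gamma|^2v\,dr\le Cz$, uniformly in such $\gamma$ and $v$. For fixed $\gamma$ and $v$, along a subsequence as above,*
$$
\frac1z\int_0^\infty|h_\gamma|^2v\,dr\longrightarrow\frac1{2\pi}\int_{\mathbb R}|\gamma(i\xi)|^2v(\tau_*(\xi))\,d\xi . \tag{3.14}
$$

*Proof.* Differentiating $\hat h_\gamma$ twice and using (3.13) and Plancherel's theorem gives $\int_{\mathbb R}(1+r^4)|h_\gamma|^2dr\le Cz$.

We claim that $|h_\gamma(r)|\le C\sqrt z$ for $0\le r\le c$, if $c$ is small. The phase has derivative $r-\tau(\omega)$. On each of $[-z,0]$ and $[0,z]$ this is monotone and at most $-c$, so van der Corput's first derivative test gives $O(1)$. On $2^jz\le|\omega|\le2^{j+1}z$ we have $|\tau'(\omega)|\ge S/|\omega|^3\ge c2^{-3j}/z$. The amplitude has size and variation $O(2^{-2j})$ there. The second derivative test gives $O(2^{-j/2}\sqrt z)$, and summing over $j\ge0$ proves the claim.

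These two bounds give the first assertion. They also show that the ranges $r\to0$ and $r\to\infty$ are uniformly negligible in (3.14). Finally, for real $\lambda$,
$$
\frac1z\int_{\mathbb R}e^{i\lambda r}|h_\gamma|^2dr=\frac1{2\pi}\int\gamma\big(i\xi-\tfrac{i\lambda}z\big)\overline{\gamma(i\xi)}\exp\Big(i\int_{z\xi-\lambda}^{z\xi}\tau\Big)d\xi\longrightarrow\frac1{2\pi}\int|\gamma(i\xi)|^2e^{i\lambda\tau_*(\xi)}d\xi .
$$
Lévy's continuity theorem completes the proof. ∎

The information about the drift is carried by the extremal quantity
$$
\kappa(\vartheta)=\sup_{f\in\mathcal E_\vartheta,\ \|f\|\le1}f(-\vartheta)^2=\sup\Big\{F'(-\vartheta)^2:\ F\in\mathcal M_1,\ F(-\vartheta)=0,\ \int F^2w_\vartheta\le1\Big\}.
$$

**Lemma 3.7.** *Uniformly on compact subsets of $(0,\infty)$, $\kappa(\vartheta)\le Ce^{2\Psi(\vartheta)}$. For $\theta>0$,*
$$
\kappa(\theta)\sim\frac{e^{2\Psi}}{16\pi\beta^3\mathfrak g_n}. \tag{3.15}
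$$
*Moreover, if $f\in\mathcal E_\theta$ and $|\vartheta-\theta|\le S^{-1/2}$, then*
$$
|f(-\vartheta)-f(-\theta)|\le|\vartheta-\theta|\,S^Ce^{\Psi(\theta)}\|f\| . \tag{3.16}
$$

*Proof.* **Step 1: a rough bound.** Let $F\in\mathcal M_1$ with $\int F^2w_\vartheta\le z$. Then $[F]\le S^C$ by (1.2). We have
$$
F^*(\zeta)=\sum_{j=0}^3(-1)^jF^{(j)}(0)\,\zeta^{-j-1}+\zeta^{-4}(F^{(4)})^*(\zeta).
$$
So (3.2) and (3.6) give
$$
|F^*(\zeta)|\le S^C/B(z),\qquad|\zeta|=z. \tag{3.17}
$$
By (3.1), $|F''|\le S^Ce^\Psi$ within distance $S^{-1/2}$ of $-\vartheta$. This proves (3.16).

**Step 2: passage to the half-plane.** The function $\gamma_F(s)=B(zs)F^*(zs)$ is analytic in $\operatorname{Re}s>0$. For $\gamma$ as in Lemma 3.6,
$$
\int_0^\infty Fh_\gamma\,dr=-\frac z{2\pi i}\int_{i\mathbb R}\gamma\gamma_F\,ds=z\sum_{\operatorname{Re}s>0}\operatorname{Res}(\gamma\gamma_F). \tag{3.18}
$$
For each term $e^{-tr}$ with $t>0$, the first equality is Fubini's theorem. The constant term follows on letting $t\downarrow0$, since $h_\gamma\in L^1$ and $\gamma(0)=0$.

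Let $\gamma_0(s)=s^4/(s+2)^6$. For $|\zeta-1|\le1/2$, take $\gamma(s)=\gamma_0(s)/(\gamma_0(\zeta)(s-\zeta))$ in (3.18). The Cauchy–Schwarz inequality and Lemma 3.6 with $v=1/w_\vartheta$ give $|\gamma_F(\zeta)|\le C$. Together with (3.17), this lets us apply (3.12) to $\gamma_F$.

By (3.1), $F(-\vartheta)=\langle\gamma_F\rangle$ and $F'(-\vartheta)=-z\langle s\gamma_F\rangle$. If $F(-\vartheta)=0$, we conclude that
$$
\gamma_F(1)=o(1),\qquad F'(-\vartheta)=\frac\ell\beta\big(\gamma_F'(1)+o(1)\big). \tag{3.19}
$$
Hence $\kappa(\vartheta)\le C\ell^2/z\le Ce^{2\Psi}$.

**Step 3: the sharp upper bound.** Let $\vartheta=\theta$ and pass to a subsequence with limit $\tau_*$. Let $U$ be the outer function in the right half-plane with $|U(i\xi)|^2=w_\theta(\tau_*(\xi))$ and $U(1)>0$. By (1.2), (3.13) and dominated convergence, $\mathfrak g_n\to U(1)^2\in(0,\infty)$. The same bounds show that $\gamma_0U$ and $\gamma_0/U$ are outer functions in $H^2$.

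Let $\mathcal R$ consist of the products of $\gamma_0$ with real polynomials in $1/(s+2)$. By Beurling's theorem, both $U\mathcal R$ and $U^{-1}\mathcal R$ are dense among the functions of $H^2$ that are real on $(0,\infty)$.

Choose real $A,A'$ so that, with $\gamma=\gamma_0\cdot\big(A(s-1)^{-2}+A'(s-1)^{-1}\big)$, the function
$$
\frac{\gamma(s)}{U(s)}-\frac{s+1}{2U(1)(s-1)^2}
$$
has no pole at $1$. It then belongs to $H^2$, and adding an element of $\mathcal R$ to $\gamma$ makes its norm as small as we like. For each $\varepsilon>0$ we thus obtain $\gamma$ with $\gamma(s)\sim(s-1)^{-2}$ at $s=1$, no other pole in the right half-plane, and
$$
\frac1{2\pi}\int\Big|\frac{\gamma(i\xi)}{U(i\xi)}\Big|^2d\xi\le\frac1{8U(1)^2}+\varepsilon .
$$
The residue in (3.18) is $\gamma_F'(1)+O(|\gamma_F(1)|)$. By the Cauchy–Schwarz inequality, (3.14) with $v=1/w_\theta$, and (3.19),
$$
\limsup\frac{\beta^2z\,\kappa(\theta)}{\ell^2}\le\frac1{8U(1)^2}.
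$$

**Step 4: the lower bound.** For $\gamma\in\mathcal R$ put $F_\gamma(r)=\sum c_i\gamma(t_i/z)e^{-t_ir}$. By residues, $F_\gamma=-h_{\gamma(-\,\cdot)}$ on $(0,\infty)$, and
$$
F_\gamma(-\theta)=\langle\gamma\rangle,\qquad F_\gamma'(-\theta)=-z\langle s\gamma\rangle .
$$
Suppose $\gamma(1)=0$, and let $F=F_\gamma-\varepsilon_nF_{\gamma_0}$ with $\varepsilon_n=\langle\gamma\rangle/\langle\gamma_0\rangle\to0$. Then $F(-\theta)=0$. By (3.12) and (3.14),
$$
F'(-\theta)=\frac\ell\beta\big(\gamma'(1)+o(1)\big),\qquad\frac1z\int F^2w_\theta\to\|U\gamma\|_{H^2}^2 .
$$
Let $U\gamma$ approach $(s-1)/(s+1)^2$, which has derivative $1/4$ at $1$ and squared norm $1/2$. This gives the matching lower bound.

Thus $\kappa(\theta)\sim\ell^2/(8\beta^2z\mathfrak g_n)$ along every such subsequence, and hence along the whole sequence. With (3.12) this is (3.15). ∎

*Proof of Theorem 1.3.* By (3.11) and (3.13), $\beta$ and $\mathfrak g_n$ stay between positive constants, $\Psi\asymp\sqrt S$, and $\Psi\ge\theta z\ge(1+c)\theta T$. If $T^2=o(S)$, then $T/z\to0$, and so
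$$
z\sim\sqrt{2S/\theta},\qquad\Psi\sim\sqrt{8\theta S},\qquad\beta\to2\theta,\qquad\tau(z\xi)\to\theta/\xi^2 . \tag{3.20}
$$
By Lemma 3.7, $\rho_n^2\sim\sigma_\theta^2\kappa$, where $\kappa=\kappa(\theta)$. We check the conditions of Lemma 2.3, with $\delta=\vartheta-\theta=u/\rho_n$.

**Condition (a).** Let $e_\vartheta(r)=1/(r+\vartheta)$, so that $\|e_\vartheta\|=\sigma_\vartheta$. Let $k_n\in\mathcal E_\theta$ be the unit vector with $f(-\theta)=\sqrt\kappa\,(f,k_n)_{\mathfrak H}$ for $f\in\mathcal E_\theta$. We have
$$
D_\vartheta f=f(-\vartheta)e_\vartheta-fe_\vartheta . \tag{3.21}
$$
By (3.9), the map $f\mapsto fe_\vartheta$ has Hilbert–Schmidt norm $O(S^{1/4})$. With (3.16), this shows that for fixed $u$ the operator $\delta D_\vartheta$ differs from $f\mapsto u(f,k_n)_{\mathfrak H}\,e_\theta/\sigma_\theta$ by $o(1)$ in Hilbert–Schmidt norm.

The vector $D_\theta L/\ell(\theta)=e_\theta-Le_\theta/\ell(\theta)$ lies in $\mathcal E_\theta$ and tends to $e_\theta$, since $\|Le_\theta\|\le CS$. Its scalar product with $k_n$ is $\ell'(\theta)/(\ell(\theta)\sqrt\kappa)\sim z/\sqrt\kappa\to0$. We may therefore replace $e_\theta/\sigma_\theta$ by a unit vector $k_n'\in\mathcal E_\theta$ orthogonal to $k_n$.

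Embed the spaces $\mathcal E_\theta$ isometrically in one Hilbert space, sending $k_n',k_n$ to its first two basis vectors. By (2.3) and Lemma 2.2, the limit of $\log Z_n(u)$ is the log-likelihood ratio of $(N_1,N_2+uN_1)$ against $(N_1,N_2)$. This is $uN_1N_2-u^2N_1^2/2$.

**Condition (b).** By (3.21), (3.9) and Lemma 3.7, $I(\vartheta)\le Ce^{2\Psi(\vartheta)}$ near $\theta$. Since $\Psi'(\vartheta)=z(\vartheta)=O(\sqrt S)$, we get $I(\vartheta)\le C\rho_n^2$ for $|\delta|\le S^{-1/2}$.

**Condition (c).** Let $\lambda=\ell'/\ell$. By (3.12), uniformly on compact subsets of $(0,\infty)$,
$$
\lambda\sim z,\qquad\lambda'=z^2\langle(s-\bar s)s\rangle/\ell\sim-z/\beta .
$$
The functions $F_1=(r+\theta)k_n$ and $F_2=L'+\lambda(\theta)L$ vanish at $-\theta$. We have $Q_\theta(F_1)=1$, $Q_\theta(F_2)\le CS^4$ and $Q_\theta(L)\sim\sigma_\theta^2\ell(\theta)^2$. So for small $\varepsilon$ the event
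$$
\Omega_n=\big\{|X(L)|\ge\varepsilon\ell(\theta),\ |X(F_1)|\le1/\varepsilon,\ |X(F_2)|\le S^3\big\}
$$
has $P_\theta$-probability close to $1$. Fix a large $\nu$ and a small $\eta\in(0,\theta)$. There are three ranges of $\vartheta$.

*Range $|\delta|\le S^{-\nu}$.* Let $b=F_1(-\vartheta)/\ell(\vartheta)$. By (3.16), $F_1(-\vartheta)\sim-\delta\sqrt\kappa$. Also $\ell(\vartheta)\sim\ell(\theta)$. Hence $|b|\ell(\theta)\asymp|u|$ and $|b|\le C|\delta|$. Since $F_1-bL$ vanishes at $-\vartheta$,
$$
Q_\vartheta(F_1-bL)\le C(1+b^2S^2)\le C .
$$
On $\Omega_n$ we have $|X(F_1-bL)|\ge c\varepsilon|u|-1/\varepsilon$. Thus $P_\vartheta(\Omega_n)\le2e^{-cu^2}$ for large $|u|$, while $I(\vartheta)\le C\rho_n^2$.

*Range $|\delta|\ge S^{-\nu}$, $\vartheta\ge\eta$.* Let $b=\lambda(\theta)-\lambda(\vartheta)$, so that $S^{-\nu}\le|b|\le C\sqrt S$. Then $F_2-bL$ vanishes at $-\vartheta$, and $Q_\vartheta(F_2-bL)\le CS^4$. On $\Omega_n$ we have $|X(F_2-bL)|\ge\varepsilon S^{-\nu}\ell(\theta)-S^3$. Thus $P_\vartheta(\Omega_n)\le\exp(-e^{c\sqrt S})$.

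*Range $\vartheta\le\eta$.* By (2.1) and (3.3), $Q_\vartheta(L)\le S^Ce^{C\sqrt{\eta S}}\le\ell(\theta)$ if $\eta$ is small. The first condition in $\Omega_n$ again gives $P_\vartheta(\Omega_n)\le\exp(-e^{c\sqrt S})$.

In the last two ranges, $|u|$ and $I(\vartheta)$ are at most $e^{C\sqrt S}$, by (3.8). So (c) holds, and (1.3) follows.

**The estimator $\check\theta_n$.** Let $\mu(\vartheta)$ and $\hat\mu$ be the two ratios in (1.4). For $\vartheta\in\Theta$ put $\gamma(s)=s^4/(s+\bar z/z)^7$, where $2\le\bar z/z\le C$. Then $\mu(\vartheta)=z\langle s\gamma\rangle/\langle\gamma\rangle\sim z$. By (3.12), uniformly on $\Theta$,
$$
\mu'(\vartheta)=z^2\,\frac{\langle(s-\bar s)s\gamma\rangle\langle\gamma\rangle-\langle(s-\bar s)\gamma\rangle\langle s\gamma\rangle}{\langle\gamma\rangle^2}\sim-\frac z\beta .
$$
At $\vartheta=\theta$, with $F_\gamma$ defined as in Step 4 of Lemma 3.7,
$$
\hat\mu-\mu(\theta)=\frac{X\big(zF_{s\gamma}-\mu(\theta)F_\gamma\big)}{X(F_\gamma)} .
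$$
The function in the numerator vanishes at $-\theta$, so the numerator has variance $O(z^3)$ by Lemma 3.6. The denominator is normal, with standard deviation of order $\ell\asymp\sqrt z\,e^\Psi$. Hence $\hat\mu-\mu(\theta)=O_P(ze^{-\Psi})$. Since $|\mu(\check\theta_n)-\mu(\theta)|\le2|\hat\mu-\mu(\theta)|$, we get $\check\theta_n-\theta=O_P(e^{-\Psi})$. ∎

*Proof of (1.6).* Let $\alpha=1-K$. Then $\sigma_\theta^2=\theta^{\alpha-1}\pi\alpha/\sin\pi\alpha$. The Cauchy averages of $\log|\xi|$ and $\log(1+\xi^2)$ are $0$ and $\log4$, so (3.20) gives $\mathfrak g_n\to\theta^{\alpha-2}/16$. Hence
$$
\rho_n^2\sim\frac{\alpha\,e^{2\Psi}}{8\theta^2\sin\pi\alpha}.
$$
Put $T'=(n+\frac12)\Delta_n$. For $z\ge(1+c)T$, the midpoint rule gives
$$
\psi(z)=\theta z+\frac1{\Delta_n}\int_0^{T'}\log\frac{z+t}{z-t}\,dt+O(\Delta_n/z).
$$
The main term is minimal at $z=T'/\sqrt{1-e^{-\theta\Delta_n}}$, where it equals $(2n+1)\log\big(e^{\theta\Delta_n/2}+\sqrt{e^{\theta\Delta_n}-1}\big)$. Both minimizers lie in the stated range and tend to infinity, so this value is $\Psi+o(1)$. ∎

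### 3.3. The case $\theta\le0$

Here the point $-\theta$ lies in the support of $w$, and we magnify the space $\mathcal E_\theta$ around it. If $\theta<0$, let $\rho_n=y_n$ and $r_n=|\theta|$. If $\theta=0$, let $\rho_n=8S$ and $r_n=1/\rho_n$. Extend $w$ by zero and put
$$
f^\sharp(x)=\sqrt{\frac{w(r_n)}{\rho_n}}\,f\Big(-\theta+\frac x{\rho_n}\Big),\qquad w_n(x)=\frac{w(-\theta+x/\rho_n)}{w(r_n)} .
$$
Then $\|f\|^2=\int(f^\sharp)^2w_n\,dx$, and $\big((\vartheta-\theta)D_\vartheta f\big)^\sharp=uD_uf^\sharp$ for $\vartheta=\theta+u/\rho_n$. The weights $w_n$ converge a.e. to $w_\infty=1$ if $\theta<0$. They converge to $w_\infty=x^\alpha\mathbf 1_{x>0}$ if $\theta=0$ and $w$ is regularly varying.

**Lemma 3.8.** *Let $\mathcal E$ be a closed subspace of $L^2(w_\infty)$ that consists of entire functions, has bounded point evaluations, and on which each $1+uD_u$ is a bounded invertible operator. Assume the following.*

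1. *For $f$ in a dense subset of $\mathcal E$, there are $f_n\in\mathcal E_\theta$ with $f_n^\sharp\sqrt{w_n}\to f\sqrt{w_\infty}$ in $L^2(\mathbb R)$.*
2. *If $f_n\in\mathcal E_\theta$ and $\|f_n\|\le1$, every subsequence of $(f_n^\sharp)$ has a further subsequence converging pointwise on $\mathbb R$ to an element of $\mathcal E$.*
3. *For each $u$, the function $\sup_{\|f\|\le1}|D_uf^\sharp|^2w_n$ is bounded by a fixed integrable function plus a function whose integral tends to $0$.*

*Then the finite-dimensional laws of $\log Z_n(u)$ converge to those of the log-likelihood ratio of the Gaussian functional on $\mathcal E$ with variance $\|f+uD_uf\|^2_{L^2(w_\infty)}$ against the isonormal one.*

*Proof.* Let $\Pi_n$ and $\Pi$ be the projections of $L^2(\mathbb R)$ onto $\{f^\sharp\sqrt{w_n}:f\in\mathcal E_\theta\}$ and $\mathcal E\sqrt{w_\infty}$. Let $k_n(x)$ and $k(x)$ be the vectors in these ranges that represent $f^\sharp(x)$ and $f(x)$.

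Suppose that $g_n\in\operatorname{ran}\Pi_n$ converges weakly to $g$ along a subsequence. By assumption 2, $g\in\operatorname{ran}\Pi$ and $(g_n,k_n(x))\to(g,k(x))$. With assumption 1, the first fact gives $\Pi_n\to\Pi$ strongly. We apply the second fact three times.

* With $g_n=k_n(x)/\|k_n(x)\|$, it shows that $k_n(x)$ is bounded.
* With $g_n=\Pi_ng$, it shows that $k_n(x)\to k(x)$ weakly.
* With $g_n=k_n(x)$, it shows that the norms converge.

So $k_n(x)\to k(x)$ in norm. Consider the operator
$$
A_ng(x)=u\sqrt{w_n(x)}\;\frac{\big(g,\,k_n(-u)-k_n(x)\big)}{x+u}.
$$
By assumption 3 and dominated convergence, $A_n$ converges in Hilbert–Schmidt norm to the operator defined in the same way from $k$ and $w_\infty$. Hence $\Pi_nA_n+A_n^*\Pi_n+A_n^*A_n$ converges in that norm. Now use (2.3) and Lemma 2.2. ∎

*Proof of Theorem 1.4(1).* Let $r_0=-\theta$. The function $\tau$ decreases on $(0,\infty)$, and $2S/(\omega^2+T^2)\le\tau(\omega)\le2S/\omega^2$. For $\omega\ge\bar\Delta$ we also have
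$$
\tau(\omega)\ge\frac1{\bar\Delta}\sum_i\frac{t_i^2-t_{i-1}^2}{\omega^2+t_i^2}\ge c\log\Big(1+\frac{T^2}{\omega^2}\Big).
$$
Use the first lower bound if $T^2\le\varepsilon S$, and the second otherwise. For small $\varepsilon$ this gives $\tau(\varepsilon\sqrt S)>r_0$. The claims about $y=y_n$ follow. In particular $T\le Cy$, so for each $\eta\in(0,1)$ there is $c>0$ with
$$
\tau(y\xi)\ge r_0+c\quad(|\xi|\le1-\eta),\qquad\tau(y\xi)\le r_0-c\quad(|\xi|\ge1+\eta). \tag{3.22}
$$

**Local bounds.** Let $\mathcal K=[r_0/2,2r_0]$, let $f\in\mathcal E_\theta$ with $\|f\|\le1$, and put $F=(r-r_0)f$. Since
$$
\frac{|v-r_0|}{1+y|v-r|}\le|r-r_0|+\frac1y,
$$
the bound (3.5) gives $|F^{(j)}(r)|\le Cy^{j+1/2}(|r-r_0|+1/y)$ on $\mathcal K$. Use the quotient rule for $|r-r_0|\ge1/y$ and divided differences otherwise. We get
$$
|f|\le Cy^{1/2},\qquad|f'|\le Cy^{3/2}\qquad\text{on }\mathcal K . \tag{3.23}
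$$
For $|\vartheta-\theta|\le r_0/4$, it follows that $|D_\vartheta f(r)|^2\le Cy^3(1+y|r+\vartheta|)^{-2}$ on $\mathcal K$. By (3.9) and (3.23), the complement of $\mathcal K$ contributes $O(y)$ to $d(\theta,\vartheta)^2$. This gives assumption 3 of Lemma 3.8. The estimates are locally uniform in $\theta<0$, so $I(\vartheta)\le Cy^2$ on a fixed neighbourhood of $\theta$. This gives condition (b) of Lemma 2.3.

**The limit space.** Let $\mathcal E$ be the space of real functions in $L^2(\mathbb R)$ with spectrum in $[-1,1]$.

For assumption 1, take $f$ with $\hat f\in C_c^\infty(\{0<|\xi|<1\})$, and put $\phi(x)=xf(x)$. By (3.22), Lemma 3.2(1) gives $F_n\in\mathcal M$ with
$$
-D_\theta F_n(r)=y\,f(y(r-r_0))+O\big(y^{-N}(1+r)^{-1}\big).
$$
Dividing by $\sqrt{y\,w(r_0)}$ gives the required $f_n$.

For assumption 2, (3.23) provides a locally uniform limit $f$ of a subsequence of $f_n^\sharp$. It lies in $L^2$ by Fatou's lemma. Let $\phi$ be real with $\hat\phi\in C_c^\infty(\{|\xi|>1\})$. Let $\chi$ be a smooth cutoff supported in $\mathcal K$ and equal to $1$ near $r_0$. As in the proof of Lemma 3.3, (3.22), (3.10) and Lemma 3.2(2) give, for every $N$,
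$$
\int\chi(r)\,(r-r_0)f_n(r)\,\phi(y(r-r_0))\,dr=O(y^{-N}).
$$
In the limit, $\int xf(x)\phi(x)dx=0$. So $\hat f$ is constant on each component of $\{|\xi|>1\}$. Being square integrable, it vanishes there. Thus $f\in\mathcal E$.

**The limit likelihood.** Write $f(x)=\pi^{-1/2}\operatorname{Re}\int_0^1e^{ixs}g(s)ds$. This identifies $\mathcal E$ isometrically with the complex-valued $L^2(0,1)$, regarded as a real space. The isonormal functional is $\operatorname{Re}\int_0^1g\,d\mathbf W$, where $\mathbf W=W^1+iW^2$. We have
$$
\frac{e^{-ius}-e^{ixs}}{x+u}=-i\int_0^se^{ixq}e^{-iu(s-q)}dq .
$$
So $1+uD_u$ sends $g$ to $g(q)-iu\int_q^1e^{-iu(s-q)}g(s)ds$, and is invertible. The functional with variance $\|f+uD_uf\|^2$ is therefore $\operatorname{Re}\int_0^1g\,d\mathbf Y$, where
$$
d\mathbf Y_s=-iu\,\mathbf Y_s\,ds+d\mathbf W_s,\qquad\mathbf Y_0=0 .
$$
By Girsanov's theorem its log-likelihood ratio is $u\Xi-u^2\mathcal I/2$, with $\Xi,\mathcal I$ as stated. Lemma 3.8 gives condition (a).

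**Condition (c).** Fix a real $\phi\ne0$ with $\hat\phi\in C_c^\infty(\{0<|\xi|<1/2\})$. For a small fixed $\eta>0$, (3.22) lets us apply Lemma 3.2(1) at the position $r_0+\eta$. Call the resulting function $F_1$, and put $F=F_1(\eta+\cdot)\in\mathcal M$. Then $\|F_1\|_2\le C$, and $F$ approximates $\phi(y(r-r_0))$ on $[-\eta,\infty)$.

We have $Q_\theta(F)\ge cy$, and $Q_\theta(L)\le CS^4$ by (2.1). So for small $\varepsilon$ the event
$$
\Omega_n=\big\{|X(F)|\ge\varepsilon\sqrt y,\ |X(L)|\le S^3\big\}
$$
has $P_\theta$-probability close to $1$. Note that $|u|\le Cy$ on $\Theta$.

If $\vartheta\le\eta$, then (2.2) for the packet and (2.1) for the error give $Q_\vartheta(F)\le Cy/u^2$.

If $\vartheta>\eta$, let $b=F(-\vartheta)/\ell(\vartheta)$. Apply (3.2) to $F_1$ at the point $\eta-\vartheta$, with $z=z(\vartheta)$. By (3.12), $|b|\le C\sqrt Se^{-\eta z(\vartheta)}$. Hence
$$
Q_\vartheta(F-bL)=\int(F-bL)^2w_\vartheta\le C/y\le Cy/u^2,
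$$
while $|X(F-bL)|\ge\varepsilon\sqrt y/2$ on $\Omega_n$.

In both cases $P_\vartheta(\Omega_n)\le2e^{-cu^2}$. Near $\theta$ we know that $I(\vartheta)\le Cy^2$. Elsewhere (3.8) gives $I(\vartheta)\le e^{C\sqrt S}\le e^{C|u|}$. So (c) holds, and Lemma 2.3 completes the proof. ∎

*Proof of Theorem 1.4(2).* Now $\vartheta=u/(8S)$. By (3.8), $I(\vartheta)\le CS^2e^{C\sqrt{|u|}}$ on $\Theta$. This gives condition (b).

**Condition (c).** Let $q^2=Sw(1/S)$ and $F_j=(-1)^jS^{-j-1}L^{(j)}$. By Lemma 3.1 and (3.5),
$$
|F_j(r)|\le C(1+Sr)^{-j/2-1/4},\qquad r\ge0,\ j\le4 .
$$
Also $F_j'=-SF_{j+1}$. For $j=2,3$, (2.2) and (1.2) therefore give
$$
Q_\vartheta(F_j)\le\frac{Cq^2}{(1+|u|)^2}\quad(\vartheta\le0),\qquad\int F_j^2\,w\,dr\le\frac{Cq^2}{S^2}. \tag{3.24}
$$
The number $S^4F_3(0)=\sum c_it_i^3$ is the coefficient of $\zeta^{-4}$ in $1/B(\zeta)=\exp(2S/\zeta+\cdots)$. All omitted coefficients are nonnegative, so $F_3(0)\ge2/3$. Since $F_3(r)$ is small when $Sr$ is large, $Q_0(F_3)\ge cq^2$. Hence for small $\varepsilon$ the event
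$$
\Omega_n=\big\{|X(F_3)|\ge\varepsilon q,\ |X(F_2)|\le q/\varepsilon\big\}
$$
has $P_0$-probability close to $1$.

For $u<0$, (3.24) gives $P_\vartheta(\Omega_n)\le2e^{-cu^2}$. For large $u>0$, Lemma 3.5 gives
$$
b:=\frac{F_3(-\vartheta)}{F_2(-\vartheta)}=\frac{\ell'''(\vartheta)}{S\,\ell''(\vartheta)}\asymp\frac zS\asymp u^{-1/2}.
$$
So $|X(F_3-bF_2)|\ge\varepsilon q/2$ on $\Omega_n$, whereas
$$
Q_\vartheta(F_3-bF_2)\le\vartheta^{-2}\int(F_3-bF_2)^2w\,dr\le Cq^2/u^2 .
$$
Again $P_\vartheta(\Omega_n)\le2e^{-cu^2}$. Thus (c) holds and $S\hat\theta_n$ is tight. Regular variation has not been used so far.

**The limit space.** Assume now regular variation. By (1.2), $|\alpha|<1$ and $w_n(x)\le C\max(x,1/x)^a$. We apply Lemma 3.8 with $\mathcal E=\mathcal P_\alpha$. Assumption 3 follows from (3.7). Since $T/S\to0$,
$$
B(\rho_n\zeta)\to e^{-1/(4\zeta)},\qquad\zeta\ne0. \tag{3.25}
$$

For assumption 2, (3.6) and (3.10) show that the entire functions $xf_n^\sharp(x)$ are locally bounded. They also show that the fourth derivatives of these functions are bounded in $L^2(0,\infty)$. So a subsequence of $f_n^\sharp$ converges locally uniformly to an entire function $f$. Apply (3.2) with the exponents $t_i/\rho_n$, and use (3.25). For every $v>0$,
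$$
|(xf)^{(4)}(x)|\le Ce^{v|x|+1/(4v)},
$$
with $C$ independent of $v$. Taking $v=1/(2\sqrt{|x|})$ shows that $f(\lambda^2)$ has type at most $1$. By Fatou's lemma, $f\in\mathcal P_\alpha$.

For assumption 1, let $f$ correspond in Theorem 2.4 to some $g\in C_c^\infty(0,1)$. Integration by parts with Bessel's equation shows that $f$ decreases rapidly on $(0,\infty)$. Hence $F=xf\in\mathcal P_0$. By Theorem 2.4 with order $0$, the Laplace transform of $F$ has the form
$$
\tilde F(\zeta)=\zeta^{-1}\int_0^1g_0(s)\sqrt{s/2}\;e^{-s^2/(4\zeta)}ds,\qquad g_0\in L^2(0,1).
$$
The map $\tilde F(\zeta)\mapsto\zeta^{-1}\tilde F(1/\zeta)$ is unitary on $H^2$. It sends $\tilde F$ to the transform of a function supported in $[0,1/4]$, and it sends $e^{-1/(4\zeta)}H^2$ to $e^{-\zeta/4}H^2$. So $\tilde F\perp e^{-1/(4\zeta)}H^2$.

Let $F_n$ be the projection of $F$ in $L^2(dx)$ onto the span of the $e^{-t_ix/\rho_n}$. The orthogonal complement of that span corresponds to $B(\rho_n\zeta)H^2$. Thus $\|F-F_n\|_2$ is the norm of the projection of $\overline{B(\rho_n\,\cdot)}\,\tilde F$ onto $H^2$. It tends to $0$ by (3.25) and dominated convergence. By (3.2) the $F_n$ are locally bounded, so $F_n\to F$ locally uniformly in $\mathbb C$. Then $f_n^\sharp=(F_n-F_n(0))/x$ satisfies assumption 1: use uniform convergence on $(0,1)$, and the bound $w_n(x)/x^2\le C$ on $(1,\infty)$.

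**The limit likelihood.** Let $V$ be the Volterra operator on $L^2(0,1)$ with kernel $V(s,q)$. It is Hilbert–Schmidt because $|\alpha|<1$, so $1-uV$ is invertible for every $u$. Direct integration gives
$$
Vs^{2k+\alpha+1/2}=\frac{s^{2k+\alpha+5/2}}{4(k+1)(k+1+\alpha)},\qquad k\ge0 .
$$
The power series of $J_\alpha$ then shows that $j_x=(1+xV)^{-1}j_0$. By the resolvent identity,
$$
j_x+u\,\frac{j_{-u}-j_x}{x+u}=(1-uV)^{-1}j_x .
$$
So under the unitary map of Theorem 2.4, $1+uD_u$ becomes $(1-uV^*)^{-1}$. The corresponding functional is $\int_0^1g\,d\widetilde W$, where
$$
d\widetilde W_s=u\Big(\int_0^sV(s,q)\,d\widetilde W_q\Big)ds+dW_s .
$$
By Girsanov's theorem its log-likelihood ratio is $u\int_0^1Y\,dW-\frac{u^2}2\int_0^1Y^2ds$. Lemma 3.8 gives condition (a), and Lemma 2.3 completes the proof. ∎
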